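# Kantorovich distances between rankings: a short proof that the Cayley distance is not one of them

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note has two aims. The first is to give a short, elementary proof of a result stated by Clémençon and Jakubowicz: for large $n$, the Cayley distance between rankings of $n$ objects is not the restriction of any *Kantorovich distance* on doubly stochastic matrices. The argument uses one Lipschitz test function and a greedy packing of cycles, and treats all costs and all exponents $p\ge1$ at once. It needs no reduction to invariant costs, a step of the original proof that we show to be invalid. The second aim is to quantify the result: asymptotically, no Kantorovich distance approximates the Cayley distance within a factor smaller than $2$, which is the factor achieved by the Hamming distance.

## 1 Introduction

Distances between permutations are a classical tool in the statistics of ranked data, see [Dia88]. With rank aggregation in view, Clémençon and Jakubowicz [CJ10] proposed to regard a ranking as $n$ unit masses on an $n\times n$ grid, and to compare rankings by optimal transportation. They showed that this yields a metric (their Proposition 1), recovered the Hamming and Spearman distances as special cases, and computed a median for the Hamming cost (their Proposition 3). They also identified a limit of the framework: for large $n$, no cost produces the Cayley distance (their Corollary 1).

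We take this last statement as the main theorem of [CJ10]. The only result labelled a theorem there is the quoted Birkhoff–von Neumann theorem, the metric property is a case of a classical fact [Vil09], and the median formula is a direct computation.

The only earlier argument for it that we know of is the original one. It deduces the invariance of the cost from that of the distance, through a proposition whose proof is omitted [CJ10, Proposition 2]. It then classifies pairs of cells into four orbits, separates finite from infinite costs, and tests the remaining parameters on a transposition, a $3$-cycle and an $n$-cycle, with estimates written for $p=1$. We keep from [CJ10] the idea of playing transpositions against longer cycles, but dispense with invariance, orbits and the separate treatment of infinite costs. If transpositions are cheap, then every rectangle of the grid has a short side, and short sides can be assembled greedily into a cheap transportation plan between two distant rankings.

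Section 2 fixes the notation and gives a counterexample to the invariance proposition. The main result is stated in Section 3. For completeness, the metric property and the median formula of [CJ10] are also reproved (Sections 3.1 and 4); these two arguments are standard, and we claim no improvement on the known ones. All proofs are gathered in the Appendix.

## 2 Preliminary background

This section recalls the setting of [CJ10] and explains why invariance has to be avoided.

### 2.1 Definitions and notation

**Rankings and matrices.** A *cell* is an element $x=(i,j)$ of $\{1,\dots,n\}^2$, with row $i$ and column $j$. Matrices are viewed as functions on cells. The set $\mathcal K_n$ consists of the nonnegative matrices whose rows and columns all sum to $1$. A permutation $\sigma\in\mathfrak S_n$ is identified with the matrix $M^\sigma\in\mathcal K_n$ equal to $1$ on the cells $(i,\sigma(i))$ and to $0$ elsewhere.

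**The Cayley distance.** The least number of transpositions turning $\sigma$ into $\tau$ is denoted by $d_C(\sigma,\tau)$. A transposition either merges two cycles or splits one, and any nontrivial cycle can be split. This gives the classical formula
$$d_C(\sigma,\tau)=n-\#\{\text{cycles of }\sigma^{-1}\tau,\text{ fixed points included}\}.\tag{1}$$

**Costs and plans.** A *cost* is a function $c$ on pairs of cells, with values in $[0,+\infty]$, such that
$$(i)\ \ c(x,x)=0,\qquad (ii)\ \ c(x,y)=c(y,x),\qquad (iii)\ \ c(x,z)\le c(x,y)+c(y,z).$$
The further condition $(iv)$, that $c(x,y)>0$ for $x\neq y$, is assumed only where indicated.

A *plan* from $A\in\mathcal K_n$ to $B\in\mathcal K_n$ is a function $\Phi\ge0$ on pairs of cells with $\sum_y\Phi(x,y)=A(x)$ and $\sum_x\Phi(x,y)=B(y)$. Its total mass is $n$. For real $p\ge1$, the *Kantorovich distance* is
$$d_{c,p}(A,B)=\min_\Phi\Big(\sum_{x,y}c(x,y)^p\,\Phi(x,y)\Big)^{1/p},$$
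with the convention $\infty\cdot0=0$. Plans exist, for instance $A(x)B(y)/n$. The minimum is attained, because the plans of finite cost, if there are any, form a compact set on which the sum is linear.

### 2.2 A simple counterexample

Let $c$ be a cost that is at least $1$ between distinct cells, and exactly $1$ between distinct cells of the same row. Then
$$d_{c,p}(A,B)^p=\sum_x\big(A(x)-B(x)\big)_+.\tag{2}$$
Indeed, every plan moves at least this much mass, and since $A$ and $B$ have the same row sums, the excess mass can be moved within rows. One such cost is the *Hamming cost* $c_{\mathcal H}$ of [CJ10], which is infinite between different rows. Another is
$$c\big((i,j),(i',j')\big)=\max\big(|i-i'|,\ \mathbb I\{j\ne j'\}\big).$$

This second cost satisfies $(i)$–$(iv)$. By (2), its Kantorovich distance is invariant under permutations of rows and of columns. For $n\ge3$ the cost itself is not, since $c((1,1),(2,1))=1$ and $c((1,1),(3,1))=2$. The "only if" part of [CJ10, Proposition 2] is therefore false, and this is the part used there to exclude the Cayley distance.

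## 3 Kantorovich distances

### 3.1 The metric property

**Proposition 1.** (Metric property) *For any cost $c$ and any $p\ge1$, the function $d_{c,p}:\mathcal K_n^2\to[0,+\infty]$ vanishes on the diagonal, is symmetric and satisfies the triangle inequality. Under $(iv)$, it separates points.*

*Remark 1.* (On separation) Condition $(iv)$ is missing from the statement in [CJ10], although the proof there uses it. The cost $c\equiv0$ shows that it cannot simply be dropped.

### 3.2 The Cayley distance

Here is the main result. Its proof uses neither Proposition 1 nor condition $(iv)$.

**Theorem 1.** (Non-representability) *For $n\ge33$, there are no cost $c$ and exponent $p\geq1$ such that $d_{c,p}=d_C$ on $\mathfrak S_n$.*

*More precisely, let $n,k\ge2$ be integers, and suppose that $d_{c,p}(\sigma,\tau)\le1$ whenever $\sigma$ and $\tau$ differ by a transposition. Then some $\sigma,\tau\in\mathfrak S_n$ satisfy*
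$$d_{c,p}(\sigma,\tau)\le\frac n2\qquad\text{and}\qquad d_C(\sigma,\tau)\ge\Big(1-\frac1k\Big)(n-k^2+1).\tag{3}$$

The first assertion follows from the case $k=3$, because $2(n-8)/3>n/2$ for $n\ge33$. Larger values of $k$ require no extra work and yield a sharp constant. Let $D_n$ be the infimum of $\Lambda/\lambda$ over all costs $c$, exponents $p\geq 1$ and reals $0<\lambda\le\Lambda$ such that $\lambda d_C\le d_{c,p}\le\Lambda d_C$ on $\mathfrak S_n$.

**Corollary 1.** (Optimal distortion) *As $n\to\infty$, we have $2-O(n^{-1/3})\le D_n\le2$. The upper bound is provided by the Hamming distance.*

*Remark 2.* (Origin of the tools) The first step of the proof of Theorem 1 is the easy half of Kantorovich–Rubinstein duality, see [Vil09]. The second is a Ramsey-type statement about rectangles in an edge-coloured grid, a subject studied in [CFH+22] and [HMP+25] for instance. With an unspecified constant in place of $k^2$, it also follows from the standard product Ramsey argument recalled in [HMP+25]. Both steps are proved directly below.

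## 4 Medians in $\mathcal K_n$

A *median matrix* of $\sigma_1,\dots,\sigma_N$ is a minimizer of $A\mapsto\sum_m d_{c,p}(A,M^{\sigma_m})$ over $\mathcal K_n$. Formula (2) gives the following result of [CJ10], where the factor $1/N$ is misprinted as $1/n$.

**Proposition 2.** (Hamming median) *Suppose that $\sigma_1(i),\dots,\sigma_N(i)$ are distinct for each $i$. Then $\bar M=\frac1N\sum_mM^{\sigma_m}$ is a median matrix for $d_{c_{\mathcal H},1}$. Its nonzero entries can be listed in $O(nN)$ operations.*

## 5 Conclusion

The Cayley distance does lie outside the Kantorovich family, as Clémençon and Jakubowicz asserted. The reason is combinatorial and requires no symmetry of the cost: when all transpositions cost at most $1$, two rankings at Cayley distance $n-o(n)$ are within Kantorovich distance $n/2$. We have made no attempt to optimize the threshold $33$.

## Appendix - Technical Proofs

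### Proof of Theorem 1

It suffices to establish (3). Set $r=\frac12n^{1-1/p}$, and call a pair of cells $x,y$ *short* if $c(x,y)\le r$.

**Step 1: every rectangle has a short side.** Given rows $i\ne i'$ and columns $j\ne j'$, put
$$u=(i,j),\quad u'=(i',j'),\qquad v=(i,j'),\quad v'=(i',j).$$
The four sides of this rectangle are the pairs in $\{u,u'\}\times\{v,v'\}$. Take a permutation $\sigma$ occupying $u,u'$, and let $\tau$ occupy $v,v'$ instead and agree with $\sigma$ elsewhere. Let $\Phi$ be an optimal plan from $M^\sigma$ to $M^\tau$.

The function $f(x)=\min\{c(x,v),\,c(x,v'),\,2r\}$ is finite and vanishes at $v$ and $v'$. By $(iii)$, it satisfies $f(x)-f(y)\le c(x,y)$. The marginal conditions and Hölder's inequality give
$$f(u)+f(u')=\sum_{x,y}\big(f(x)-f(y)\big)\Phi(x,y)\le\sum_{x,y}c(x,y)\Phi(x,y)\le n^{1-1/p}\,d_{c,p}(\sigma,\tau)\le2r.$$
Hence $f(u)\le r$ or $f(u')\le r$. Since $r<2r$, one of the four sides is short.

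**Step 2: any $k^2$ rows and $k^2$ columns contain a circuit.** By a *circuit* we mean distinct rows $i_s$ and distinct columns $j_s$, indexed by $s\in\mathbb Z/k\mathbb Z$, such that

- all the pairs $(i_s,j_s),(i_s,j_{s+1})$ are short (a *horizontal* circuit), or
- all the pairs $(i_s,j_s),(i_{s+1},j_s)$ are short (a *vertical* circuit).

We work within the given rows and columns. Say that row $i$ *links* columns $j\neq j'$ if the pair $(i,j),(i,j')$ is short. Split the columns into $k$ groups of size $k$.

Suppose that, in some group $\{j_1,\dots,j_k\}$, any two columns are linked by at least $k$ rows. Choose distinct rows $i_1,\dots,i_k$ one after another, with $i_s$ linking $j_s$ and $j_{s+1}$. This is a horizontal circuit.

Otherwise, select in each group two columns linked by at most $k-1$ rows, and discard those rows. At most $k(k-1)$ rows are discarded in all, so $k$ distinct rows $i_1,\dots,i_k$ remain. The rectangle formed by rows $i_s,i_{s+1}$ and the two columns selected in group $s$ has no short horizontal side. By Step 1 it has a short vertical side, in some column $j_s$. The columns $j_s$ belong to different groups, so this is a vertical circuit.

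**Step 3: packing.** As long as at least $k^2$ rows and columns remain, find a circuit and delete its $k$ rows and $k$ columns. This produces $t$ circuits, with $kt\ge n-k^2+1$.

Define $\sigma$ by $\sigma(i_s)=j_s$ on each circuit, and match the leftover rows and columns arbitrarily. In each circuit, move the unit mass at $(i_s,j_s)$ along its short pair, for every $s$. The result is a permutation matrix $M^\tau$, and $\sigma^{-1}\tau$ is a product of $t$ disjoint $k$-cycles. By (1),
$$d_C(\sigma,\tau)=t(k-1)\ge\Big(1-\frac1k\Big)(n-k^2+1).$$
Each of the $n$ unit masses has travelled a distance at most $r$, so $d_{c,p}(\sigma,\tau)\le n^{1/p}r=n/2$. ∎

### Proof of Corollary 1

Suppose that $\lambda d_C\le d_{c,p}\le\Lambda d_C$. Applying (3) to the cost $c/\Lambda$ gives
$$\frac\Lambda\lambda\ge2\Big(1-\frac1k\Big)\Big(1-\frac{k^2-1}n\Big),$$
and the lower bound follows by taking $k=\lceil n^{1/3}\rceil$.

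By (2), $d_{c_{\mathcal H},1}(\sigma,\tau)$ is the Hamming distance $\#\{i:\sigma(i)\ne\tau(i)\}$. A cycle of $\sigma^{-1}\tau$ of length $\ell\ge2$ contributes $\ell$ to this number and $\ell-1$ to $d_C(\sigma,\tau)$. Hence $d_C\le d_{c_{\mathcal H},1}\le2d_C$. ∎

### Proof of Proposition 1

Leaving all mass in place costs nothing, and reversing a plan preserves its cost. Under $(iv)$, a plan of zero cost moves no mass, so its two marginals are equal.

For the triangle inequality we use the classical gluing argument, in its folklore form on an interval; see [CD08] and [PC19, Section 2.4] for other forms, and [Gol23] for a proof by duality. Let $\Phi$ and $\Psi$ be optimal plans from $A$ to $B$ and from $B$ to $C$. Cut $[0,n)$ into intervals $I_y$ of lengths $B(y)$, and set $Y=y$ on $I_y$. Cut each $I_y$ into pieces of lengths $\Phi(x,y)$, and set $X=x$ on the piece indexed by $x$. Cut each $I_y$ afresh into pieces of lengths $\Psi(y,z)$, and set $Z=z$ on the piece indexed by $z$.

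Under Lebesgue measure, $(X,Y)$ has distribution $\Phi$, $(Y,Z)$ has distribution $\Psi$, and the distribution of $(X,Z)$ is a plan from $A$ to $C$. By $(iii)$ and Minkowski's inequality,
$$d_{c,p}(A,C)\le\|c(X,Z)\|_p\le\|c(X,Y)\|_p+\|c(Y,Z)\|_p=d_{c,p}(A,B)+d_{c,p}(B,C).\qquad∎$$

### Proof of Proposition 2

Let $S$ be the set of the $nN$ distinct cells $(i,\sigma_m(i))$. By (2), every $A\in\mathcal K_n$ satisfies
$$\sum_m d_{c_{\mathcal H},1}(M^{\sigma_m},A)=\sum_{x\in S}\big(1-A(x)\big)\ge nN-n,$$
with equality exactly when $A$ vanishes outside $S$. The matrix $\bar M$ equals $1/N$ on $S$ and $0$ elsewhere, which proves both claims. ∎

## References

[CD08] P. Clement and W. Desch. An elementary proof of the triangle inequality for the Wasserstein metric. *Proc. Amer. Math. Soc.*, 136:333–339, 2008.

[CFH+22] D. Conlon, J. Fox, X. He, D. Mubayi, A. Suk, and J. Verstraete. Hypergraph Ramsey numbers of cliques versus stars. arXiv:2210.03545, 2022.

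[CJ10] S. Clémençon and J. Jakubowicz. Kantorovich distances between rankings with applications to rank aggregation. In *Proceedings of ECML PKDD*. Springer, 2010.

[Dia88] P. Diaconis. *Group Representations in Probability and Statistics*. Institute of Mathematical Statistics, 1988.

[Gol23] F. Golse. A duality-based proof of the triangle inequality for the Wasserstein distances. arXiv:2308.03133, 2023.

[HMP+25] X. He, G. Mahabaduge, K. Pothapragada, J. Rooney, and J. Seabold. Ramsey numbers of grid graphs. arXiv:2511.01215, 2025.

[PC19] G. Peyré and M. Cuturi. Computational optimal transport. *Foundations and Trends in Machine Learning*, 11, 2019. arXiv:1803.00567.

[Vil09] C. Villani. *Optimal Transport: Old and New*. Springer, 2009.
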